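\documentclass[11pt,reqno]{amsart}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Osc}{\operatorname{Osc}}
\newcommand{\chlsi}{C_{h,\mathrm{LSI}}}
\newcommand{\chmlsi}{C_{h,\mathrm{m\text{-}LSI}}}
\newcommand{\ctail}{C^{*}_{\mathrm{tail}}}
\newcommand{\chtail}{C_{h,\mathrm{tail}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assump}{Assumption}
\newenvironment{myassump}[1]{\renewcommand\theassump{#1}\begin{assump}}{\end{assump}}

\title[Transformed Langevin sampling via integration by parts]{Oracle Complexity of the Transformed Unadjusted Langevin Algorithm via Gaussian Integration by Parts}
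\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the oracle complexity bounds of He, Balasubramanian and Erdogdu for sampling from heavy-tailed densities with the Transformed Unadjusted Langevin Algorithm. Their Kullback--Leibler bound and their R\'enyi bound both follow from one inequality for a single step of the algorithm. To prove it we write the drift in terms of the injected Gaussian noise, after which the size of the drift never has to be estimated. We use no stochastic calculus, no transport inequality and no moment bound for the iterates. The only results quoted are the Bakry--\'Emery criterion and the Holley--Stroock perturbation principle.
\end{abstract}

\maketitle

\section{Introduction}

Suppose that we can evaluate the gradient of a potential $f:\R^d\to\R$ and want a sample from
\begin{align*}
\pi(x)\propto e^{-f(x)}.
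\end{align*}
If $\pi$ has polynomial tails, the Unadjusted Langevin Algorithm (ULA) is slow, because its drift fades at infinity. Building on an idea of Johnson and Geyer~\cite{JG12}, He, Balasubramanian and Erdogdu~\cite{HBE22} proposed to run ULA after a change of variables $x=h(y)$ that turns $\pi$ into a light-tailed density $\pi_h\propto e^{-f_h}$. This is the Transformed Unadjusted Langevin Algorithm (TULA). Their main result bounds its oracle complexity in Kullback--Leibler (KL) divergence when $f_h$ is strongly convex at infinity~\cite[Theorem 5]{HBE22}. A companion result gives a bound in R\'enyi divergence when the convexity is allowed to degenerate~\cite[Theorem 4]{HBE22}.

In both cases the analysis of the discretization is imported. The KL bound comes from Vempala and Wibisono~\cite{VW19}. They derive a Fokker--Planck equation for an interpolation of ULA, and then control the second moment of the drift by an optimal coupling and the Otto--Villani theorem; see~\cite{Lu26} for a recent account. The shortest version known to us~\cite{CEL21,BCE22} replaces the transport step by a separate lemma that bounds this moment by a Fisher information.

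The R\'enyi bound takes much more. It uses the modified Logarithmic Sobolev Inequality (LSI) of~\cite{EH21} together with~\cite[Theorem 8]{CEL21}. The latter combines a convergence theorem for the diffusion, Girsanov's theorem, change-of-measure inequalities and tail estimates obtained from an auxiliary target. The simpler interpolation argument in~\cite{CEL21} does not apply, since it needs an LSI or log-concavity.

In this work we prove both bounds by one computation, Proposition~\ref{prop:step}. By Tweedie's formula, the score of an iterate is a conditional expectation of the Gaussian noise just added. Hence
\begin{align*}
\text{gradient}=\text{relative score}+\text{projected noise}-\text{discretization error}.
\end{align*}
When this is substituted into the update, the first term is absorbed by the dissipation, the second only cancels part of the noise, and the third is absorbed by the error itself. No estimate of the drift is needed. For R\'enyi divergences the same lines hold under a tilted measure, and one more Gaussian integration by parts bounds the noise. The computation uses no functional inequality, so in the degenerate case it is enough to combine it with the ordinary LSI on one large ball.

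For the KL bound this removes the Fokker--Planck equation and the moment lemma. For the R\'enyi bound it removes all the ingredients listed above.

\subsection{Other Related Approaches}
Differentiating a divergence along an interpolated step, and comparing the R\'enyi divergence with the entropy of a tilted density, are taken from~\cite{VW19}. The closest work is~\cite{CEL21}. From it we take the idea of absorbing the tilted error into the R\'enyi Fisher information, done there with the Donsker--Varadhan formula, and the use of order $2q$ to control the tilt of order $q$. For $q=1$, the statement of Proposition~\ref{prop:step} is known up to constants~\cite{BCE22}. Xin and Zhang~\cite{XZ26} use a R\'enyi dissipation estimate along the same interpolation for strongly convex potentials.

Tweedie's formula is classical~\cite{Efr11}, and integration by parts in an Euler step was used in~\cite{MFWB19} to gain an order of accuracy for smoother potentials. Passing from inequalities on balls to a global inequality with a defect is the method of weak functional inequalities~\cite{RW01,CGG07}; such inequalities were applied to ULA in~\cite{MFH23}.

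\subsection{Organization}
Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:tula} recalls the algorithm. The results are stated and compared with~\cite{HBE22} in Section~\ref{sec:results}, illustrated in Section~\ref{sec:examples}, and proved in Section~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Notation:} We write $|\cdot|$ for the Euclidean norm, $B_r$ for the open ball of radius $r$ about the origin, and $\Osc U=\sup U-\inf U$. Densities are identified with measures, and $p_B$ is $p$ conditioned on the set $B$. The class $\mathcal{C}_c$ consists of the continuous functions with compact support.

The KL divergence, the relative Fisher information and the R\'enyi divergence of order $q>1$ are
\begin{align*}
H_\sigma(p)=\int p\log\frac{p}{\sigma},\qquad
I_\sigma(p)=\int p\,\Big|\nabla\log\frac{p}{\sigma}\Big|^2,\qquad
R_q(p|\sigma)=\frac{1}{q-1}\log\int\Big(\frac{p}{\sigma}\Big)^q\sigma .
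\end{align*}
We set $R_1(p|\sigma)=H_\sigma(p)$. By Jensen's inequality, $R_q$ is nonnegative and nondecreasing in $q$. When $R_q(p|\sigma)<\infty$, the \emph{tilt} of order $q$ of $p$ is the probability density $\tilde p\propto(p/\sigma)^q\sigma$. It satisfies
\begin{align}\label{eq:tilt}
R_q(p|\sigma)\le H_\sigma(\tilde p).
\end{align}
For $q=1$ this is an equality. For $q>1$, integrate the pointwise identity $\log(\tilde p/\sigma)=R_q(p|\sigma)+\frac{q}{q-1}\log(\tilde p/p)$ against $\tilde p$ and use $H_p(\tilde p)\ge0$.

We quote two classical facts. Let $\Omega\subseteq\R^d$ be open and convex, let $W,U\in\mathcal{C}^1(\Omega)$, and let $\sigma\propto e^{-W}$ on $\Omega$. Consider the inequality $H_\sigma(p)\le c\,I_\sigma(p)$ for all positive $\mathcal{C}^1$ densities $p$ on $\Omega$.
\begin{itemize}
\item \emph{Bakry--\'Emery} (\cite{BE85}; see~\cite[Section 3]{BL00} for this form). If $W$ is $\kappa$-strongly convex, the inequality holds with $c=1/(2\kappa)$.
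\item \emph{Holley--Stroock}~\cite{HS87}. Replacing $W$ by $W+U$ multiplies the best constant $c$ by at most $e^{\Osc U}$.
\end{itemize}

\section{The Transformed Unadjusted Langevin Algorithm}\label{sec:tula}

The setting is that of~\cite{HBE22}, whose labels for the assumptions we keep.

\subsection{Transformation Map}
Fix $b>0$ and $\beta\in(1,2]$. Let $g$ be an increasing bijection of $[0,\infty)$ with $g(r)=e^{br^\beta}$ for $r\ge b^{-1/\beta}$. Put $h(y)=g(|y|)\,y/|y|$ and $h(0)=0$. The next two assumptions are in force throughout.

\begin{myassump}{A0}\label{A0}
The potential is isotropic: $f(x)=f(|x|)$, with a profile $f\in\mathcal{C}^2(\R)$.
\end{myassump}

\begin{myassump}{G1}\label{G1}
On $(0,\infty)$ the function $g$ is $\mathcal{C}^3$ and $g'>0$. The following stay bounded as $r\downarrow0$:
\begin{align*}
\frac{f'(g)g'}{r},\qquad \frac{(\log g')'}{r},\qquad \frac{(\log (g/r))'}{r},\qquad (\log g')'',\qquad (\log (g/r))''.
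\end{align*}
\end{myassump}

In~\cite{HBE22} the $\mathcal{C}^3$ condition is written as matching conditions at $r=b^{-1/\beta}$. Since $\det\nabla h=g'(r)(g(r)/r)^{d-1}$ at radius $r$, the image of $\pi$ under $h^{-1}$ is $\pi_h\propto e^{-f_h}$, where $f_h(y)=F(|y|)$ and
\begin{align}\label{eq:F}
F(r)=f(g(r))-\log g'(r)-(d-1)\log\frac{g(r)}{r}.
\end{align}

\subsection{The Discretization}
Given a step size $\gamma>0$, a starting point $y_0\sim\rho_0$ and independent standard Gaussian vectors $\zeta_n$, TULA computes
\begin{align*}
y_{n+1}=y_n-\gamma\nabla f_h(y_n)+\sqrt{2\gamma}\,\zeta_{n+1},\qquad x_n=h(y_n).
\end{align*}
Let $\rho_n$ and $\nu_n$ be the densities of $y_n$ and $x_n$. Jacobians cancel in a ratio of densities, so $(\nu_n/\pi)\circ h=\rho_n/\pi_h$ and
\begin{align}\label{eq:invariance}
R_q(\nu_n|\pi)=R_q(\rho_n|\pi_h)\qquad\text{for all }q\ge1 .
\end{align}

\section{Convergence Results}\label{sec:results}

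\subsection{Dissipation along one step}
Let $Y_0\sim p_0$, let $\zeta$ be an independent standard Gaussian vector, and let $p_t$ be the density of
\begin{align*}
Y_t=Y_0-t\nabla f_h(Y_0)+\sqrt{2t}\,\zeta,\qquad 0\le t\le\gamma .
\end{align*}
If $p_0=\rho_n$, then $p_\gamma=\rho_{n+1}$. The following estimate uses neither isotropy nor convexity.

\begin{proposition}\label{prop:step}
Let $\nabla f_h$ be $L_h$-Lipschitz, $q\ge1$, $\gamma\le 1/((6q-2)L_h)$ and $p_0\in\mathcal{C}_c$. Let $\tilde p_t$ be the tilt of order $q$ of $p_t$ with respect to $\pi_h$. Then for $0<t<\gamma$,
\begin{align*}
\frac{d}{dt}R_q(p_t|\pi_h)\le-\frac{1}{2q}\,I_{\pi_h}(\tilde p_t)+6q\,d\,L_h^2\,t .
\end{align*}
\end{proposition}

\subsection{Convergence along TULA}
For $r\ge b^{-1/\beta}$, formula~\eqref{eq:F} reads $F(r)=f(g(r))-bd\,r^\beta+(d-\beta)\log r-\log(b\beta)$. Therefore
\begin{align*}
F'(r)/r&=f'(g)\,g'/r-b\beta d\,r^{\beta-2}+(d-\beta)r^{-2},\\
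F''(r)&=f''(g)\,(g')^2+f'(g)\,g''-b\beta(\beta-1)d\,r^{\beta-2}-(d-\beta)r^{-2}.
\end{align*}
The curvature assumptions of~\cite{HBE22} are bounds on these two expressions.

\begin{myassump}{A2}\label{A2}
(Degenerate convexity) For some $\mu>0$, $\theta\ge0$ and all large $r$, both $F'(r)/r$ and $F''(r)$ exceed $\mu(1+r^2/4)^{-\theta/2}$.
\end{myassump}

\begin{myassump}{A3}\label{A3}
(Strong convexity at infinity) Assumption~\ref{A2} holds with $\theta=0$.
\end{myassump}

\begin{myassump}{A4}\label{A4}
(Gradient Lipschitz) For some $L>0$ and all large $r$, both $F'(r)/r$ and $F''(r)$ are less than $L$.
\end{myassump}

The constants in the theorems come from comparing $f_h$ with a convex function.

\begin{definition}
Given $\theta\ge0$, a pair $(\mu_h,\omega)\in(0,\infty)\times[0,\infty)$ is \emph{admissible} if there is $W\in\mathcal{C}^1(\R^d)$ with $\Osc(f_h-W)\le\omega$ that is $\mu_h(1+r^2/4)^{-\theta/2}$-strongly convex on $B_r$ for every $r>0$.
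\end{definition}

\begin{lemma}\label{lem:geometry}
Under Assumptions~\ref{A2} and~\ref{A4}, $\nabla f_h$ is Lipschitz and an admissible pair exists. If $\theta=0$, one can take $\mu_h=\mu$.
\end{lemma}

From now on $L_h$ is any Lipschitz constant of $\nabla f_h$, and $(\mu_h,\omega)$ is any admissible pair.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{A3} and~\ref{A4} hold, and put $\chlsi=2e^{\omega}/\mu_h$. If $q\ge1$ and $\gamma\le1/((6q-2)L_h)$, then for all $n\ge0$,
\begin{align}\label{eq:main}
R_q(\nu_n|\pi)\le \exp\Big(-\frac{2n\gamma}{q\,\chlsi}\Big)R_q(\rho_0|\pi_h)+3q^2d\,\chlsi L_h^2\,\gamma .
\end{align}
In particular, if $H_{\pi_h}(\rho_0)<\infty$ and $\epsilon>0$, then $H_\pi(\nu_n)<\epsilon$ whenever
\begin{align}\label{eq:complexity}
0<\gamma\le\frac{1}{2L_h^2\chlsi}\min\Big\{1,\frac{\epsilon}{4d}\Big\}
\qquad\text{and}\qquad
n\ge\frac{\chlsi}{2\gamma}\log\frac{2H_{\pi_h}(\rho_0)}{\epsilon}.
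\end{align}
\end{theorem}

\begin{remark}\label{rem:main}
The constants in~\cite{HBE22} are defined through a function $\tilde f_h$ that equals $f_h$ outside a ball and satisfies $\nabla^2\tilde f_h(y)\succeq\mu(1+|y|^2/4)^{-\theta/2}I_d$ everywhere. (For $\theta=0$, our $\mu$ is called $\rho$ there.) Every such function makes $(\mu,\Osc(f_h-\tilde f_h))$ admissible. So the last assertion of Theorem~\ref{thm:main} is~\cite[Theorem 5]{HBE22}, with the same constant $\chlsi$, the same step sizes and the same number of iterations.
\end{remark}

For degenerate convexity, the tail of $\pi$ also enters.

\begin{myassump}{A5}\label{A5}
(Tail assumption) There are $m\ge0$, $\alpha_1\in(0,1]$, $N_5\ge e$ and $\ctail>0$ such that
\begin{align*}
\pi\{|\cdot|\ge m+\lambda\}\le2\exp\big(-(g^{-1}(\lambda)/\ctail)^{\alpha_1}\big)\qquad\text{for all }\lambda\ge N_5 .
\end{align*}
\end{myassump}

\begin{theorem}\label{thm:renyi}
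Let Assumptions~\ref{A2},~\ref{A4} and~\ref{A5} hold, with $L_h\ge1$. Let $q\ge2$, $0<\epsilon\le1$ and $K\coloneqq1+R_{2q}(\nu_0|\pi)<\infty$. Fix $C_*\ge\max\{1,2e^\omega/\mu_h\}$, and put
\begin{align*}
\tau=\max\{1,\ctail,g^{-1}(N_5)\},\qquad
r=\tau\Big(2qK+\log\frac{512}{\epsilon^2}\Big)^{1/\alpha_1}+\Big(\frac{\log(1+m)}{b}\Big)^{1/\beta}.
\end{align*}
Then $R_q(\nu_n|\pi)\le\epsilon$ whenever
\begin{align*}
T\ge qC_*r^\theta\log\frac{3K}{\epsilon},\qquad
0<\gamma\le\frac{\epsilon}{24q\,d\,L_h^2\,T},\qquad T\le n\gamma\le2T .
\end{align*}
\end{theorem}

\begin{remark}
We check that this gives~\cite[Theorem 4]{HBE22}. That theorem uses the constants
\begin{gather*}
\chmlsi=4e^{2\xi}\mu^{-\frac{s-2}{s-2+2\theta}},\qquad m_h=m\sup(g^{-1})',\\
\chtail=\max\Big\{\ctail,\ g^{-1}(N_5)\Big(\log\frac{2}{\pi\{|\cdot|\ge m\}}\Big)^{1/\alpha_1}\Big\},
\end{gather*}
and assumes that they are at least $1$ and that $m_h\le d^{\tilde O(1)}$. Here $\xi=\|f_h-\tilde f_h\|_\infty$, so $(\mu,2\xi)$ is admissible, and $s$ is the moment order in the modified LSI, which is needed there for large $s$.

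Once $s>2+2\theta$, the exponent of $1/\mu$ lies in $[\frac12,1]$. Then $2e^{2\xi}/\mu$ is at most $\chmlsi$ if $\mu\ge1$, and at most $\chmlsi^2$ if $\mu<1$. So we may take $C_*=\chmlsi^2$. Next, $\tau\le(\log2)^{-1/\alpha_1}\chtail$. Finally, let $a=b^{-1/\beta}=g^{-1}(e)\le\tau$. The mean value theorem gives $m\le em_h/a$. As $a\mapsto a\log(1+em_h/a)$ is increasing, the second term of $r$ is at most
\begin{align*}
a+a\log(1+em_h/a)\le\tau+\tau\log(1+em_h).
\end{align*}
Thus $r=\tilde O(\chtail K^{1/\alpha_1})$, and Theorem~\ref{thm:renyi} applies with
\begin{align*}
\gamma=\tilde\Theta\Big(\frac{\epsilon}{d\,\chmlsi^2\chtail^{\theta}L_h^2K^{\theta/\alpha_1}}\Big),\qquad
n=\tilde\Theta\Big(\frac{d\,\chmlsi^4\chtail^{2\theta}L_h^2K^{2\theta/\alpha_1}}{\epsilon}\Big).
\end{align*}
Logarithmic factors and constants depending on $q,\theta,\alpha_1$ are hidden.

In~\cite{HBE22} the step size carries a further factor $\min\{1,\dots\}$ and the iteration count a further factor $\max\{1,\dots\}$. These are not needed, although Theorem~\ref{thm:renyi} allows any smaller step size at the reciprocal cost in $n$. In this comparison $\theta$ is the exponent in Assumption~\ref{A2}. We read $R_{2q}(\nu_0|\pi)$ in~\cite{HBE22} as being at least $1$, hence comparable to $K$; otherwise, for $\theta>0$, the running time $n\gamma$ stated there would tend to zero with it. The value $\alpha_1=0$ gives no finite bound and is omitted.
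\end{remark}

\section{Illustrative Examples}\label{sec:examples}

Both examples are from~\cite{HBE22} and have $\beta=2$. The multivariate $t$-distribution with $\kappa$ degrees of freedom has $f(x)=\frac{d+\kappa}{2}\log(1+|x|^2)$. For large $r$,
\begin{align*}
F(r)=\kappa br^2+(d-2)\log r+\tfrac{d+\kappa}{2}\log(1+e^{-2br^2})-\log(2b).
\end{align*}
Both $F'(r)/r$ and $F''(r)$ tend to $2\kappa b$, so Theorem~\ref{thm:main} applies for every $\kappa>0$.

For the heavy-tailed target with $f_h(y)=\frac d2|y|^2+d\log(1+\frac12|y|^2)$, the eigenvalues of $\nabla^2f_h$ lie in $[7d/8,2d]$. Taking $W=f_h$ gives $\chlsi L_h=32/7$, so $\tilde O(d/\epsilon)$ iterations suffice for each fixed $q\ge1$ and $\epsilon\le1$.

\section{Proofs}\label{sec:proofs}

We abbreviate $R_q(p)=R_q(p|\pi_h)$ and $I(p)=I_{\pi_h}(p)$.

\subsection{Analysis of the transformation map}

\begin{proof}[Proof of Lemma~\ref{lem:geometry}]
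At radius $r>0$, the Hessian of $f_h$ has eigenvalue $F''(r)$ in the radial direction and $F'(r)/r$ in the others. Both are continuous in $r$, and bounded at infinity by Assumptions~\ref{A2} and~\ref{A4}. They are bounded near $0$ by~\eqref{eq:F} and Assumption~\ref{G1}. Here we use that $(f\circ g)''=f''(g)(g')^2+f'(g)g'(\log g')'$, and that $g'$ is bounded near $0$ because $(\log g')'$ is. Since also $F'(0+)=0$, the gradient of $f_h$ is Lipschitz on $\R^d$.

Put $k(r)=\mu(1+r^2/4)^{-\theta/2}$, and let the bounds of Assumption~\ref{A2} hold for $r\ge N>0$. Let $W=f_h$ outside $B_N$, and inside $B_N$ let $W$ be the tangent paraboloid
\begin{align*}
W(y)=F(N)+\frac{F'(N)}{2N}\big(|y|^2-N^2\big).
\end{align*}
Then $W\in\mathcal{C}^1$, the difference $f_h-W$ is bounded, and $\nabla^2W(y)\succeq k(\max\{N,|y|\})I_d$ for $|y|\ne N$. A line meets the sphere $|y|=N$ at most twice, so $W$ is $k(\max\{N,r\})$-strongly convex on $B_r$. Hence $(k(N),\Osc(f_h-W))$ is admissible.
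\end{proof}

For any admissible pair, the two facts of Section~\ref{sec:prelim} give, for $B=B_r$ and positive $\mathcal{C}^1$ densities $p$ on $B$,
\begin{align}\label{eq:lsi}
H_{(\pi_h)_B}(p)\le\frac{e^\omega(1+r^2/4)^{\theta/2}}{2\mu_h}\,I_{(\pi_h)_B}(p).
\end{align}
If $\theta=0$, they apply on all of $\R^d$ and give $H_{\pi_h}(p)\le\frac14\chlsi\,I(p)$.

\subsection{Analysis of one step}
Put $u_t=p_t/\pi_h$. The next lemma only serves to justify differentiation and to remove the restriction $p_0\in\mathcal{C}_c$. Its routine proof is in Section~\ref{sec:regularity}.

\begin{lemma}\label{lem:regularity}
Let $\gamma L_h\le1/4$ and $q\ge1$.
\begin{itemize}
\item[(1)] Let $p_0\in\mathcal{C}_c$. Uniformly in $t\in[0,\gamma]$, $u_t$ is bounded and $p_t$ has Gaussian decay. Locally uniformly in $t>0$, the functions $\log u_t$, $\nabla\log u_t$ and $\partial_t\log u_t$ are $O(1+|y|^2)$. The map $t\mapsto R_q(p_t)$ is continuous on $[0,\gamma]$.
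\item[(2)] If $R_q(p_0)<\infty$, there are densities $p_0^j\in\mathcal{C}_c$ such that $R_s(p_0^j)\to R_s(p_0)$ and $R_s(p_\gamma)\le\liminf_jR_s(p_\gamma^j)$ for all $s\in[1,q]$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:step}]
Fix $t$. Define the scaled noise, its projection, the relative score and the discretization error by
\begin{align*}
Z=\frac{\zeta}{\sqrt{2t}},\qquad \bar Z=\E[Z\,|\,Y_t],\qquad S=\nabla\log u_t(Y_t),\qquad D=\nabla f_h(Y_t)-\nabla f_h(Y_0).
\end{align*}
Differentiating the Gaussian mixture $p_t$ in $y$ gives Tweedie's formula $\nabla\log p_t(Y_t)=-\bar Z$. Thus $S=\nabla f_h(Y_t)-\bar Z$, that is, $\nabla f_h(Y_0)=S+\bar Z-D$. Substituting this into $\partial_tY_t=Z-\nabla f_h(Y_0)$ and $Y_t-Y_0=t(2Z-\nabla f_h(Y_0))$, we get
\begin{align}\label{eq:identity}
\partial_tY_t=(Z-\bar Z)-S+D,\qquad Y_t-Y_0=t\big[(2Z-\bar Z)-S+D\big].
\end{align}

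Let $w=u_t(Y_t)^{q-1}/\E[u_t(Y_t)^{q-1}]$, so that $w=1$ in the KL case. For random vectors write $\langle A,A'\rangle=\E[w\,A\cdot A']$, with norm $\|\cdot\|$. Under the weight $w$ the density of $Y_t$ is $\tilde p_t$, so $I(\tilde p_t)=q^2\|S\|^2$. Since $w$ is a function of $Y_t$, the vector $Z-\bar Z$ remains orthogonal to functions of $Y_t$. In particular,
\begin{align}\label{eq:projection}
\langle S,Z-\bar Z\rangle=0,\qquad \|2Z-\bar Z\|^2=4\|Z\|^2-3\|\bar Z\|^2\le4\|Z\|^2 .
\end{align}

\emph{The derivative.} For a fixed $\mathcal{C}^1$ function $\phi$ such that $\phi$ and $\nabla\phi$ grow at most polynomially, the chain rule gives $\int\phi\,\partial_tp_t=\E[\nabla\phi(Y_t)\cdot\partial_tY_t]$. By Lemma~\ref{lem:regularity}(1), we may differentiate $R_q(p_t)$ under the integral sign and use this with $\phi=u_t^{q-1}$, or with $\phi=1+\log u_t$ if $q=1$. With~\eqref{eq:identity} and~\eqref{eq:projection}, the result is
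\begin{align}\label{eq:derivative}
\frac1q\,\frac{d}{dt}R_q(p_t)=\langle S,\partial_tY_t\rangle=-\|S\|^2+\langle S,D\rangle .
\end{align}

\emph{The noise.} For fixed $Y_0$ we have $\nabla_\zeta w=\sqrt{2t}\,(q-1)wS$. Gaussian integration by parts gives $\E[w|\zeta|^2]=d+\E[\zeta\cdot\nabla_\zeta w]$, that is, $\|Z\|^2=\frac{d}{2t}+(q-1)\langle Z,S\rangle$. By Cauchy--Schwarz,
\begin{align}\label{eq:noise}
\|Z\|\le\sqrt{d/(2t)}+(q-1)\|S\| .
\end{align}

\emph{The error.} Since $|D|\le L_h|Y_t-Y_0|$, it follows from~\eqref{eq:identity},~\eqref{eq:projection} and~\eqref{eq:noise} that
\begin{align*}
\|D\|\le tL_h\big(2\|Z\|+\|S\|+\|D\|\big)\le L_h\sqrt{2td}+(2q-1)tL_h\|S\|+tL_h\|D\| .
\end{align*}
As $tL_h\le1/(6q-2)\le1/4$, this rearranges to $\|D\|\le\frac13\|S\|+2L_h\sqrt{td}$. So the right side of~\eqref{eq:derivative} is at most
\begin{align*}
-\tfrac23\|S\|^2+2L_h\sqrt{td}\,\|S\|\le-\tfrac12\|S\|^2+6d\,L_h^2\,t .
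\end{align*}
Multiplying by $q$ and using $I(\tilde p_t)=q^2\|S\|^2$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Write $C=\chlsi$ and $\eta=3q^2d\,CL_h^2\gamma$, and let $p_0\in\mathcal{C}_c$. By~\eqref{eq:tilt} and the LSI on $\R^d$, we have $R_q(p_t)\le\frac C4I(\tilde p_t)$. Proposition~\ref{prop:step} then gives $\frac{d}{dt}R_q(p_t)\le-\frac{2}{qC}(R_q(p_t)-\eta)$, so
\begin{align*}
R_q(p_\gamma)-\eta\le e^{-2\gamma/(qC)}\big(R_q(p_0)-\eta\big).
\end{align*}
By Lemma~\ref{lem:regularity}(2), this holds whenever $R_q(p_0)<\infty$. Iterating and using~\eqref{eq:invariance} proves~\eqref{eq:main}.

The function $f_h$ is within a constant of a $\mu_h$-strongly convex function, so comparing growth at infinity gives $L_h\ge\mu_h$. Hence $CL_h\ge2$, and~\eqref{eq:complexity} implies $\gamma\le1/(4L_h)$. Now~\eqref{eq:main} with $q=1$ gives $H_\pi(\nu_n)\le\epsilon/2+3\epsilon/8<\epsilon$. \qed

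\subsection{Proof of Theorem~\ref{thm:renyi}}
Put $B=B_r$ and $C=C_*r^\theta$. Since $r\ge2$, the constant in~\eqref{eq:lsi} is at most $C/4$.

\emph{The mass outside $B$.} Let $\ell=2qK+\log(512/\epsilon^2)$ and $\lambda=g(\tau\ell^{1/\alpha_1})\ge N_5$. We have $m+\lambda\le(1+m)\lambda$, and $g^{-1}(x)=(b^{-1}\log x)^{1/\beta}$ for $x\ge e$. Subadditivity of $x^{1/\beta}$ gives $g^{-1}(m+\lambda)\le r$. So by Assumption~\ref{A5},
\begin{align*}
\pi_h(B^c)\le2e^{-\ell}=(\epsilon/16)^2e^{-2qK}.
\end{align*}

\emph{An LSI with a defect.} Let $p$ be a positive $\mathcal{C}^1$ density with $R_{2q}(p)\le K$, and let $\tilde p$ be its tilt of order $q$. By Cauchy--Schwarz and $\int(p/\pi_h)^q\pi_h\ge1$,
\begin{align*}
\tilde p(B^c)\le\pi_h(B^c)^{1/2}e^{qK}\le\epsilon/16 .
\end{align*}
The definition of $R_q$, together with $p(B)\le1$, $q\ge2$ and $\log(1-\epsilon/16)\ge-\epsilon/8$, gives
\begin{align*}
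R_q\big(p_B|(\pi_h)_B\big)=R_q(p)+\log\pi_h(B)+\frac{\log\tilde p(B)-q\log p(B)}{q-1}\ge R_q(p)-\frac\epsilon4 .
\end{align*}
The tilt of $p_B$ with respect to $(\pi_h)_B$ is $(\tilde p)_B$, whose relative Fisher information is at most $I(\tilde p)/\tilde p(B)\le2I(\tilde p)$. Thus~\eqref{eq:tilt} and~\eqref{eq:lsi} yield
\begin{align}\label{eq:defect}
R_q(p)\le\frac C2\,I(\tilde p)+\frac\epsilon4 .
\end{align}

\emph{Iteration.} Since $T\ge qC\ge1$ and $L_h\ge1$, we have $\gamma\le1/(24qL_h)$. So Proposition~\ref{prop:step} applies at both orders $q$ and $2q$. Let $p_0\in\mathcal{C}_c$ and $\delta=6q\,d\,L_h^2\gamma^2$. At order $2q$, dropping the Fisher information gives
\begin{align}\label{eq:growth}
R_{2q}(p_t)\le R_{2q}(p_0)+\delta\qquad\text{for }0\le t\le\gamma .
\end{align}
Suppose that $R_{2q}(p_0)+\delta<K$. Then~\eqref{eq:defect} holds for $p=p_t$, $0<t\le\gamma$. As $6q\,d\,L_h^2\gamma\le\epsilon/(4qC)$, Proposition~\ref{prop:step} at order $q$ gives $\frac{d}{dt}R_q(p_t)\le-\frac{1}{qC}(R_q(p_t)-\epsilon/2)$. Therefore
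\begin{align}\label{eq:decay}
R_q(p_\gamma)-\epsilon/2\le e^{-\gamma/(qC)}\big(R_q(p_0)-\epsilon/2\big).
\end{align}
By Lemma~\ref{lem:regularity}(2) at order $2q$, both~\eqref{eq:growth} at $t=\gamma$ and~\eqref{eq:decay} extend to every density $p_0$ with $R_{2q}(p_0)+\delta<K$.

Now $R_{2q}(\rho_0)=K-1$ and $n\delta\le12q\,d\,L_h^2\gamma T\le1/2$. By induction, each of $\rho_0,\dots,\rho_{n-1}$ satisfies this condition. Iterating~\eqref{eq:decay} and using~\eqref{eq:invariance}, we conclude that $R_q(\nu_n|\pi)\le\epsilon/2+Ke^{-T/(qC)}\le\epsilon$. \qed

\subsection{Proof of Lemma~\ref{lem:regularity}}\label{sec:regularity}
(1) Let $G_t(x)=x-t\nabla f_h(x)$. The density $p_t$ is a mixture of the Gaussians $\mathcal{N}(G_t(x),2tI_d)$, with $x$ in a fixed compact set. Its logarithmic derivatives are averages of those of the components, and $|f_h(y)|\le L_h|y|^2/2+O(1+|y|)$. This gives the $O(1+|y|^2)$ bounds.

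For large $|y|$ we have $|y-G_t(x)|^2\ge\frac34|y|^2+1$. Since $1/(4t)\ge L_h$ and $t^{-d/2}e^{-1/(4t)}$ is bounded, $p_t(y)=O(e^{-3L_h|y|^2/4})$ for such $y$, uniformly in $t$. Also, $G_t$ is a bi-Lipschitz bijection with Jacobian between $(1-tL_h)^d$ and $(1+tL_h)^d$. So $p_t(y)$ lies between the two numbers
\begin{align*}
(1\pm tL_h)^{-d}\,\E\,p_0\big(G_t^{-1}(y-\sqrt{2t}\,\zeta)\big).
\end{align*}
Hence $p_t$ is uniformly bounded and tends to $p_0$ pointwise as $t\downarrow0$. It follows that $u_t$ is uniformly bounded and pointwise continuous in $t\in[0,\gamma]$. Bounded convergence gives the continuity of $R_q(p_t)$.

(2) Truncate $u_0$ at height $j$. Approximate the result closely enough in $L^1(\pi_h)$ by a $\mathcal{C}_c$ function with values in $[0,j]$, and normalize. This gives densities $p_0^j=u_0^j\pi_h\in\mathcal{C}_c$ with $u_0^j\to u_0$ in $L^q(\pi_h)$ and $H_{\pi_h}(p_0^j)\to H_{\pi_h}(p_0)$, which is the first claim. The transition density of one step is bounded, so $p_\gamma^j\to p_\gamma$ pointwise. Fatou's lemma gives the second claim. \qed

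\end{document}
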